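# Exact Hold-Out for Subset of Regressors along the Whole Regularization Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularization parameter of sparse regularized least-squares (RLS) is usually chosen by hold-out or cross-validation. For a trained learner with $n$ basis vectors, the method of Pahikkala, Suominen and Boberg holds out $h$ examples in $O(hnr)$ operations per parameter value, where $r=\min(h,n)$. We show that the matrices stored in training yield the hold-out predictions for all parameter values at once, as explicit rational functions, in $O(hn(r^{\omega-2+\varepsilon}+\log^2 n))$ operations of exact arithmetic. Here $\omega$ is the exponent of matrix multiplication and $\varepsilon>0$ is any constant. The algorithm is deterministic, and the hold-out set may contain basis vectors. In particular, the leave-one-out errors of $m$ examples at $c$ parameter values cost $O((mn+c)\log^2 m)$ operations instead of $O(cmn)$. We also prove that, for $6\le h\le n$ and $m\ge h+4n$, every algebraic algorithm that computes these rational functions from the stored matrices needs $\Omega(nh^{\omega-1})$ operations in the worst case. In this range the exponent is therefore optimal.

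## 1 Introduction

Regularized least-squares (RLS), or kernel ridge regression, fits a function from a reproducing kernel Hilbert space by penalizing its squared error with $\lambda$ times its squared norm (see, e.g., [1]). Direct training on $m$ examples takes cubic time. The subset of regressors method, called sparse RLS below, expands the function over only $n$ of the examples, the basis vectors, and can be trained in $O(mn^2)$ time [1,2].

The parameter $\lambda$ is normally selected by cross-validation (CV), and several short-cuts avoid retraining in every round. Cawley and Talbot [3] gave an $O(mn^2)$ algorithm for leave-one-out CV (LOOCV). Pahikkala, Suominen, Boberg and Salakoski [4] showed that, once a spectral decomposition has been stored in training, any $h$ examples can be held out in $O(h^3+h^2n)$ time. Their method also removes the held-out basis vectors from the model. Pahikkala, Suominen and Boberg [5] lowered the cost to $O(hnr)$, where $r=\min(h,n)$.

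These costs are paid again for every value of $\lambda$, so $c$ candidates take $O(chnr)$ time per hold-out set. Diagonalizing the reduced problem afresh brings the cost per candidate down to $O(hn)$, but adds $O(n^3+hn^2)$ per set. Liland, Skogholt and Indahl [6] instead evaluate an exact formula at a few values and approximate the remaining curve by splines. A few values may not suffice, because the CV error can have several local minima [7]. The error is, however, a rational function of $\lambda$, and Sharma [8, Proposition E.14] uses this fact to minimize it exactly in polynomial time.

In this paper, we study how much it costs to compute these rational functions. We call the vector of hold-out predictions, regarded as a function of $\lambda$, the *hold-out path*. Proposition 1 computes it from the matrices stored in [4] in
$$O\big(hn(r^{\omega-2+\varepsilon}+\log^2 n)\big)$$
exact arithmetic operations, where $\omega\le 9/4$ is the exponent of matrix multiplication [9,10]. With classical matrix multiplication the cost is $O(hn(r+\log^2n))$. Thus, for $r\ge\log^2 n$, the whole path is obtained within the bound that [5] gives for one point of it. The gain concerns many values of $\lambda$, since at a single value the earlier formulas can use fast matrix multiplication too. Proposition 2 gives a lower bound of $\Omega(nh^{\omega-1})$ for $6\le h\le n$ and $m\ge h+4n$. It applies to all algebraic algorithms that start from the same stored matrices, and it rests on no conjecture.

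The algorithm compresses the hold-out equations into a polynomial linear system of order $O(h)$ and degree $O(n/h)$, a system matrix in the sense of Rosenbrock [11]. It then solves this system by Storjohann's high-order lifting [12]. Costs of the form $nk^{\omega-1}$, up to logarithms, are known for linear systems of displacement rank $k$ [13,14]. The closest algebraic result we know is that of van den Brand, Karczmarz and Patel [15, Section 5.2], who update a Frobenius form under a rank-$k$ change at this cost by a randomized algorithm. Holding out examples that are not basis vectors is also a low-rank change. Our construction is deterministic, allows arbitrary eigenvalue multiplicities, and covers the removal of basis vectors. The lower bound combines the derivative arguments of Strassen [16] and Baur and Strassen [17] with Schönhage's asymptotic sum inequality [18]. Its new ingredient is a family of training sets whose hold-out paths encode many independent matrix products, none of which is revealed by the stored matrices.

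## 2 Sparse RLS and Polynomial Arithmetic

Let $F=\{1,\dots,m\}$ index the training examples, let $Y\in\mathbb R^m$ contain their labels, and let $B\subset F$ index the $n$ basis vectors. As in [4], the kernel matrix $K\in\mathbb R^{m\times m}$ is assumed to be strictly positive definite. One index set in a subscript selects rows, and two select rows and columns. The coefficient vector $A\in\mathbb R^n$ of sparse RLS minimizes
$$\|Y-(K_B)^{\mathrm T}A\|^2+\lambda A^{\mathrm T}K_{BB}A. \tag{1}$$

A Cholesky factorization followed by an eigendecomposition gives an invertible matrix $Q$, with rows indexed by $B$, such that
$$Q^{\mathrm T}K_{BB}Q=I,\qquad \Phi=(K_B)^{\mathrm T}Q,\qquad \Phi^{\mathrm T}\Phi=\Lambda, \tag{2}$$
where $\Lambda$ is diagonal with positive diagonal entries. The substitution $A=Qw$ turns (1) into $\|Y-\Phi w\|^2+\lambda\|w\|^2$. The training phase of [4] leaves in memory
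$$Y,\quad K_B,\quad \Lambda,\quad Q,\quad \Phi,\quad K_BY,\quad \Phi^{\mathrm T}Y. \tag{3}$$
These matrices do not depend on $\lambda$, and we take them as exact input.

We count arithmetic operations and comparisons of real numbers. Constants, such as those of the fast Fourier transform, are free, and $\log x$ stands for $\max(1,\log_2x)$. Throughout, $\tau$ is a fixed number with $\omega<\tau\le3$, on which implied constants may depend.

We use the following standard bounds for polynomials of degree $O(d)$ [19, Chapters 5 and 8–11].

- Products and truncated power series quotients cost $O(d\log d)$.
- Interpolation, greatest common divisors, and the sequence of Euclidean quotients cost $O(d\log^2d)$.
- A fraction whose numerator and denominator have degrees at most $d_1$ and $d_2$, both $O(d)$, is recovered in lowest terms from $d_1+d_2+1$ values or Taylor coefficients in $O(d\log^2d)$ operations.
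- Evaluation at $c$ points costs $O((d+c)\log^2d)$.

By the Fourier transform, two $\kappa\times\kappa$ polynomial matrices of degree $O(\delta)$ can be multiplied in
$$O(\kappa^{\tau'}\delta+\kappa^2\delta\log\delta) \tag{4}$$
operations for any fixed $\tau'>\omega$. The following lemma is a form of high-order lifting [12]. We include a proof to fix the exact cost.

**Lemma 1.** *Let $M$ be a $\kappa\times\kappa$ polynomial matrix of degree at most $\delta$, where $\delta\ge1$ and $M(0)$ is invertible. Let $v$ be a polynomial vector of degree less than $\delta$. Then $M^{-1}v \bmod \lambda^{2\kappa\delta}$ can be computed in $O(\kappa^\tau\delta+\kappa^2\delta\log\kappa\log\delta)$ operations. For $\tau=3$, classical matrix multiplication suffices.*

*Proof.* Define
$$\rho_j(v)=\lambda^{-j}\big(v-M\,(M^{-1}v\bmod\lambda^j)\big).$$
This is a polynomial vector of degree less than $\delta$. The series $M^{-1}\rho_j(v)$ is $M^{-1}v$ with its first $j$ coefficients deleted, so $\rho_{i+j}=\rho_i\circ\rho_j$.

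Write $M^{-1}=\sum_i Z_i\lambda^i$, and let $W_j=(Z_i)_{j-\delta\le i<j+\delta}$ for $j\ge\delta$. The coefficients $j,\dots,j+\delta-1$ of $M^{-1}v$ follow from $W_j$ and $v$ by one polynomial product. They form $M^{-1}\rho_j(v)\bmod\lambda^\delta$, and multiplication by $M$ modulo $\lambda^\delta$ gives $\rho_j(v)$. Given $W_j$, we can therefore apply $\rho_j$ to $O(\kappa)$ vectors at the cost (4).

The same cost suffices to pass from $W_j$ to $W_{2j}$. Multiplying the two halves of $W_j$ by $M$ modulo $\lambda^\delta$ gives $\rho_{j-\delta}(I)$ and $\rho_j(I)$. The coefficients $j,\dots,j+\delta-1$ of $M^{-1}\rho_{j-\delta}(I)$ and of $M^{-1}\rho_j(I)$ are then the two halves of $W_{2j}$.

Newton iteration gives $W_\delta$ at the cost (4). If $\rho_{i\delta}(v)$ is known for $0\le i<2^l$, applying $\rho_{2^l\delta}$ extends the list to $i<2^{l+1}$. After $O(\log\kappa)$ rounds it covers all $i<2\kappa$. Multiplying these vectors by $M^{-1}$ modulo $\lambda^\delta$ yields the required coefficients. Choosing $\tau'<\tau$ in (4) absorbs the factor $\log\kappa$ in the first term.

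With classical multiplication, we instead apply $\rho_\delta$ to a single vector $2\kappa$ times in succession, transforming $M$ and $W_\delta$ only once. Each step, including the output of $\delta$ coefficients, costs $O(\kappa^2\delta+\kappa\delta\log\delta)$. □

## 3 Fast Computation of Hold-Out Paths for Sparse RLS

Let $H\subset F$ be a hold-out set of size $h\ge1$, and put $\overline H=F\setminus H$, $E=H\cap B$ and $L=B\setminus H$. The learner trained on $\overline H$ with the basis vectors $L$ makes the predictions
$$f_H(\lambda)=K_{HL}\,G(\lambda)^{-1}K_{L\overline H}Y_{\overline H},\qquad G(\lambda)=K_{L\overline H}K_{\overline HL}+\lambda K_{LL} \tag{5}$$
on $H$. If $L$ is empty, we set $f_H=0$.

Since $L\subseteq\overline H$, the matrix $G(\lambda)$ is positive definite for all $\lambda\ge0$. By Cramer's rule,
$$f_H=g/q,\qquad \deg g<\deg q\le n, \tag{6}$$
where $g$ is a vector of $h$ polynomials and $q$ is the monic least common denominator of the entries of $f_H$. The polynomial $q$ divides $\det G$, so it has no root in $[0,\infty)$. By *computing the hold-out path* we mean computing the coefficients of $g$ and $q$.

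One could interpolate (6) from $2n$ calls to the method of [5], at a cost of $O(hn^2r)$ for the calls alone. The following result avoids the additional factor $n$.

**Proposition 1.** *Suppose that the matrices (3) are stored. For every hold-out set $H$ of size $h$, the hold-out path can be computed deterministically in*
$$O\big(hn(r^{\tau-2}+\log^2n)\big) \tag{7}$$
*exact operations, where $r=\min(h,n)$. For $\tau=3$, classical matrix multiplication suffices.*

*Proof.* We first derive polynomial systems that determine $f_H$ and satisfy the conditions of Lemma 1. The operations are counted afterwards.

*The hold-out equations.* Removing the basis vectors $E$ amounts to the constraint $A_E=Q_Ew=0$. Hence $f_H=\Phi_Hw$, where $w$ minimizes $\|Y_{\overline H}-\Phi_{\overline H}w\|^2+\lambda\|w\|^2$ subject to $Q_Ew=0$. Let $\eta$ be the vector of Lagrange multipliers, put $k=h+|E|\le2h$, and define
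$$z=\Phi^{\mathrm T}Y-(\Phi_H)^{\mathrm T}Y_H,\quad T=\begin{bmatrix}\Phi_H\\Q_E\end{bmatrix},\quad D=\begin{bmatrix}I_h&0\\0&0\end{bmatrix},\quad x=\begin{bmatrix}f_H\\\eta\end{bmatrix},$$
where $T$ is $k\times n$ and $D$ is $k\times k$. By (2), the optimality conditions are
$$\begin{bmatrix}\Lambda+\lambda I&-T^{\mathrm T}\\-T&D\end{bmatrix}\begin{bmatrix}w\\x\end{bmatrix}=\begin{bmatrix}z\\0\end{bmatrix}. \tag{8}$$

The matrix in (8) is invertible at $\lambda=0$. Indeed, a null vector $(w,f,\eta)$ satisfies $f=\Phi_Hw$ and $Q_Ew=0$. Multiplying the first block row by $w^{\mathrm T}$ then gives $\|\Phi_{\overline H}w\|^2=0$. For $A=Qw$ we thus have $A_E=0$ and $K_{LL}A_L=\Phi_Lw=0$. It follows that $w=0$ and $f=0$. Finally $(Q_E)^{\mathrm T}\eta=0$, and so $\eta=0$, because the rows of $Q$ are independent.

*Large hold-out sets.* If $h>n$, we eliminate $f_H$ from (8) and obtain
$$\begin{bmatrix}\Lambda-(\Phi_H)^{\mathrm T}\Phi_H+\lambda I&-(Q_E)^{\mathrm T}\\-Q_E&0\end{bmatrix}\begin{bmatrix}w\\\eta\end{bmatrix}=\begin{bmatrix}z\\0\end{bmatrix}. \tag{9}$$
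This system has degree one and order between $n$ and $2n$. Its matrix is the Schur complement of $I_h$ in (8), so it is invertible at zero.

*Small hold-out sets.* If $h\le n$, we eliminate $w$ instead:
$$Dx=\Gamma(\lambda)\begin{bmatrix}x\\1\end{bmatrix},\qquad \Gamma(\lambda)=T(\Lambda+\lambda I)^{-1}\begin{bmatrix}T^{\mathrm T}&z\end{bmatrix}=\sum_i\frac{t_is_i^{\mathrm T}}{\lambda+\theta_i}. \tag{10}$$
Here $\theta_i=\Lambda_{ii}>0$, the vector $t_i$ is the $i$th column of $T$, and $s_i^{\mathrm T}$ is the $i$th row of $[T^{\mathrm T}\ z]$.

We first arrange that no pole occurs more than $k$ times in this sum. If a value $\theta$ occurs more often, we add up its numerators. The result is a $k\times(k+1)$ matrix, which we write as a sum of $k$ outer products, one for each row. We keep the notation $t_i,s_i,\theta_i$ for the new terms, of which there are at most $n$.

Next we sort the terms by $\theta_i$ and deal them cyclically into $k$ groups $J_1,\dots,J_k$. Each group has at most $\delta=\lceil n/k\rceil$ members, and the poles within a group are distinct. Let $\pi_j=\prod_{i\in J_j}(\lambda+\theta_i)$. Let $a_j$ and $b_j$ be the polynomial vectors of degree less than $|J_j|$ with
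$$a_j(-\theta_i)=t_i,\qquad b_j(-\theta_i)=\pi_j'(-\theta_i)\,s_i\qquad(i\in J_j). \tag{11}$$
For an empty group, $\pi_j=1$ and both vectors are zero.

The matrix $a_jb_j^{\mathrm T}/\pi_j$ has at most simple poles, and its residue at $-\theta_i$ is $t_is_i^{\mathrm T}$. It therefore differs by a polynomial matrix from the part of (10) indexed by $J_j$. Let $\mathcal A$ have the columns $a_j$, let $\mathcal B$ have the rows $b_j^{\mathrm T}$, and put $\Pi=\operatorname{diag}(\pi_1,\dots,\pi_k)$. Summing over the groups gives
$$\Gamma=\mathcal A\,\Pi^{-1}\mathcal B-R \tag{12}$$
with a polynomial matrix $R$. Since $\Gamma$ vanishes at infinity, $R$ is the polynomial part of $\mathcal A\Pi^{-1}\mathcal B$, and its degree is less than $\delta$.

Split off the last columns by writing $\mathcal B=[\mathcal B_0\ \mathcal B_1]$ and $R=[R_0\ R_1]$. With $u=\Pi^{-1}(\mathcal B_0x+\mathcal B_1)$, equation (10) becomes
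$$\begin{bmatrix}\Pi&-\mathcal B_0\\-\mathcal A&D+R_0\end{bmatrix}\begin{bmatrix}u\\x\end{bmatrix}=\begin{bmatrix}\mathcal B_1\\-R_1\end{bmatrix}. \tag{13}$$
The matrix has order $2k$ and degree at most $\delta$, and the right-hand side has degree less than $\delta$. The block $\Pi(0)$ is invertible. By (12), the Schur complement of $\Pi$ is $D-T(\Lambda+\lambda I)^{-1}T^{\mathrm T}$, which is also the Schur complement of $\Lambda+\lambda I$ in (8). Hence the matrix in (13) is invertible at zero.

*Operation count.* Forming $z$ and $T$ costs $O(hn)$. We show next that the first $2n$ Taylor coefficients of $f_H$ at zero can be found within the bound (7).

If $h>n$, we form $(\Phi_H)^{\mathrm T}\Phi_H$ from $\lceil h/n\rceil$ square products in $O(hn^{\tau-1})$ operations. Lemma 1, applied to (9) with $\delta=1$, gives $2n$ coefficients of $w$ in $O(n^\tau)$ operations. Multiplying them by $\Phi_H$ costs $O(hn^{\tau-1})$.

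If $h\le n$, then $n\le k\delta\le3n$, and the steps have the following costs.

1. Sorting takes $O(n\log n)$. Merging a pole of multiplicity $n_\theta>k$ takes $O(n_\theta k^{\tau-1})$, so all merging takes $O(nk^{\tau-1})$.
2. The polynomials $\pi_j$, the values $\pi_j'(-\theta_i)$, and the $k(2k+1)$ scalar interpolations in (11) take $O(k^2\delta\log^2\delta)$.
3. To find $R$, we expand $\Pi^{-1}\mathcal B$ at infinity, keep the terms $\lambda^{-1},\dots,\lambda^{-\delta}$, and multiply by $\mathcal A$. The omitted terms contribute only negative powers, since $\deg\mathcal A<\delta$. By (4), this takes $O(k^\tau\delta+k^2\delta\log\delta)$.
4. Lemma 1, applied to (13), gives $4k\delta\ge2n$ coefficients of $x$, and hence of $f_H$, in $O(k^\tau\delta+k^2\delta\log^2n)$.

The total is $O(nh^{\tau-1}+hn\log^2n)$.

In both cases, (6) shows that $2n$ coefficients determine each entry of $f_H$. We recover the $h$ entries in lowest terms and accumulate the least common multiple $q$ of their denominators. Every partial result divides $\det G$ and so has degree at most $n$. Finally, $g=qf_H\bmod\lambda^n$. These steps cost $O(hn\log^2n)$. □

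Once the path is known, the $h$ predictions at any $c$ nonnegative parameter values follow in $O(h(n+c)\log^2n)$ operations, and any performance measure can be applied to them. For the squared error
$$e_H(\lambda)=\|f_H(\lambda)-Y_H\|^2=\|g-qY_H\|^2/q^2, \tag{14}$$
the individual predictions need not be evaluated at all.

**Corollary 1.** *Suppose that the matrices (3) are stored. Let $H_1,\dots,H_N$ be any partition of $F$, let $r=\min(n,\max_l|H_l|)$, and let $e=\sum_le_{H_l}$ be the CV error. In exact arithmetic, the rational function $e$ and its values at $c$ given nonnegative points can be computed in*
$$O\big(mn\,r^{\tau-2}+(mn+c)\log^2m\big)$$
*operations. Given $0\le\alpha<\beta$ and $t\in\mathbb R$, a further $O(Nn\log^2m)$ operations decide whether $\min_{[\alpha,\beta]}e\le t$.*

*Proof.* We apply Proposition 1 to each fold and form (14) in $O(|H_l|n\log n)$ operations. Adding the $N$ fractions along a balanced binary tree costs $O(Nn\log^2m)$. It gives $e=u/v$, where $u$ and $v$ have degree at most $2Nn$ and $v>0$ on $[0,\infty)$. Multipoint evaluation proves the first claim.

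For the second, we test the two endpoints. If $e>t$ at both, the answer is positive exactly when $u-tv$ has a root in $(\alpha,\beta)$. Sturm's theorem decides this from the values at $\alpha$ and $\beta$ of the signed remainder sequence of $u-tv$ and its derivative. These values follow from the Euclidean quotients by the three-term recurrence. The recurrence costs $O(Nn)$, because the degrees of the quotients sum to at most $2Nn$. □

The methods of [4,5] spend $O(cmnr)$ operations on the same $c$ errors. For LOOCV, the corollary replaces $O(cmn)$ by $O((mn+c)\log^2m)$. Its second part can certify that a selected parameter is within a prescribed tolerance of the best error on an entire interval, including the points between the candidates.

## 4 A Lower Bound for Hold-Out Paths

We now show that the exponent in (7) cannot be lowered for $h\le n$. An *algebraic algorithm* is a finite computation tree over the reals with arithmetic operations, comparisons and arbitrary constants. It may depend on $m$, $n$, $B$ and the hold-out sets. Its inputs are the entries of (3), and it must be correct for every positive definite $K$, every $Y$, and every decomposition (2). We count only multiplications and divisions, and linear combinations with constant coefficients are free.

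We use the following case of Schönhage's asymptotic sum inequality [18]. See [20, Chapters 15 and 20] for the formulation with limits and for the equality of the real and complex exponents.

> If $s\ge2$ and the direct sum of $t$ copies of the $s\times s$ matrix multiplication tensor is a limit of tensors of rank at most $\varrho$, then $\varrho\ge ts^\omega$.

We also need a variant of the arguments in [16,17] that tolerates precomputed inputs. Suppose that some real variables are divided into three groups. Call a function *separable* if it is a sum of three smooth functions, each depending on one group only. We write $\partial_1u$, $\partial_{12}u$, $\partial_{123}u$ and so on for the arrays of partial derivatives of $u$ that take one variable from each listed group.

**Lemma 2.** *Suppose that, near some point, $\Psi$ is computed from separable functions by linear combinations and at most $\ell$ multiplications and divisions, with no division by zero. Then $\partial_{123}\Psi$ has tensor rank at most $9\ell$ at that point.*

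*Proof.* Replace each division by a reciprocal and a product. At the given point,
$$\partial_{12}(uv)=u\,\partial_{12}v+v\,\partial_{12}u+\partial_1u\otimes\partial_2v+\partial_1v\otimes\partial_2u,$$
$$\partial_{12}(1/u)=-u^{-2}\partial_{12}u+2u^{-3}\,\partial_1u\otimes\partial_2u.$$
Let $\mathcal V_{12}$ be the span of the at most $3\ell$ outer products that arise in this way. Separable functions have $\partial_{12}u=0$, so by induction $\partial_{12}u\in\mathcal V_{12}$ for every intermediate result $u$. Define $\mathcal V_{13}$ and $\mathcal V_{23}$ in the same way.

Let $\mathcal V$ be spanned by the tensor products of an element of some $\mathcal V_{ij}$ with an arbitrary vector in the remaining position. Collecting terms by the at most $9\ell$ generating outer products shows that every element of $\mathcal V$ has rank at most $9\ell$.

By the product rule, $\partial_{123}(uv)$ is $u\,\partial_{123}v+v\,\partial_{123}u$ plus six products of a second and a first derivative, all of which lie in $\mathcal V$. Likewise, $\partial_{123}(1/u)$ is a linear combination of $\partial_{123}u$, three such products, and $(\partial_1u\otimes\partial_2u)\otimes\partial_3u\in\mathcal V$. Induction gives $\partial_{123}\Psi\in\mathcal V$. □

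**Proposition 2.** *Let $6\le h\le n$ and $m\ge\nu h+4n$. Let $H_1,\dots,H_\nu$ be disjoint subsets of $F\setminus B$, each of size $h$.*

*(a) Every algebraic algorithm that computes their hold-out paths from (3) performs at least $\nu nh^{\omega-1}/864$ multiplications and divisions on some input.*

*(b) Every algebraic algorithm that computes from (3) just the values of $\sum_le_{H_l}$ at $4\nu n+1$ fixed distinct positive points performs at least $\nu nh^{\omega-1}/864-O(\nu n\log^2(\nu n))$ multiplications and divisions on some input.*

*Proof.* We construct training sets with separable stored matrices, identify the denominators of their paths, and then apply Lemma 2.

*The training sets.* Put $s=\lfloor h/3\rfloor$, $p=\lfloor n/(3s)\rfloor$ and $n'=3sp$. Then $s\ge\max(2,h/4)$ and $ps\ge n/6$. For $l\le\nu$ and $j\le p$, let $X^{(1)}_{lj},X^{(2)}_{lj},X^{(3)}_{lj}$ be $s\times s$ matrices of variables. The superscript determines the group. Define
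$$U_{lj}=\begin{bmatrix}I&X^{(1)}_{lj}&0\\0&I&X^{(2)}_{lj}\\X^{(3)}_{lj}&0&I\end{bmatrix},\qquad U_l=\begin{bmatrix}U_{l1}&\cdots&U_{lp}\end{bmatrix}\in\mathbb R^{3s\times n'}.$$
Taking the Schur complement of the lower right $2s\times2s$ block gives
$$\Delta_{lj}:=\det U_{lj}=\det\big(I+X^{(1)}_{lj}X^{(2)}_{lj}X^{(3)}_{lj}\big). \tag{15}$$

The $i$th block row of $U_l$ involves only group $i$. Therefore $\sum_lU_l^{\mathrm T}U_l=P_1+P_2+P_3$, where $P_i$ is the sum of the Gram matrices of the $i$th block rows and depends on group $i$ only. At the origin, $\|P_i\|\le\nu p$. Let
$$\mu_j=3\nu p+1+j,\qquad \Lambda_0=\operatorname{diag}(\mu_1I_{3s},\dots,\mu_pI_{3s}),\qquad S_i=\big(\tfrac13(\Lambda_0-I)-P_i\big)^{1/2}.$$
On a sufficiently small open ball $\mathcal O$ around the origin, the matrices under the square roots are positive definite and all $\Delta_{lj}$ are nonzero. There $S_i$ is a smooth function of group $i$.

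We build $\Phi\in\mathbb R^{m\times n}$ as follows. Set $\Phi_B=I$. Place $U_l$ in the first $n'$ columns of $3s$ rows of $H_l$. Place $S_1,S_2,S_3$ in the first $n'$ columns of $3n'$ rows outside $B$ and outside all the $H_l$. All other entries are zero. Then $\Phi^{\mathrm T}\Phi=\Lambda:=\operatorname{diag}(\Lambda_0,I)$.

Let $K$ be $\Phi\Phi^{\mathrm T}$ with one added to each diagonal entry outside $B$. It is positive definite, since $y^{\mathrm T}Ky=\|\Phi^{\mathrm T}y\|^2+\|y_{F\setminus B}\|^2$ and $\Phi_B=I$. Moreover, $K_{BB}=I$ and $K_B=\Phi^{\mathrm T}$, so (2) holds with $Q=I$. Let $Y$ equal a constant vector $z\in\mathbb R^{n'}$, to be chosen below, on the first $n'$ basis vectors, and let it vanish elsewhere. Every entry of (3) is now separable on $\mathcal O$.

*The denominators.* Apart from zero entries,
$$f_{H_l}(\lambda)=U_l(M_l+\lambda I)^{-1}z,\qquad M_l=\Lambda_0-U_l^{\mathrm T}U_l.$$
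Put $\pi=\prod_j(\lambda+\mu_j)$. Sylvester's determinant identity gives
$$d_l(\lambda):=\det(M_l+\lambda I)=\det\Big(\pi I-\sum_j\frac{\pi}{\lambda+\mu_j}U_{lj}U_{lj}^{\mathrm T}\Big). \tag{16}$$
In particular,
$$d_l(-\mu_j)=\gamma_j\Delta_{lj}^2,\qquad \gamma_j=(-\pi'(-\mu_j))^{3s}\ne0. \tag{17}$$

We claim that $\prod_ld_l$ has distinct roots for some real value of the variables, not necessarily in $\mathcal O$. Take $X^{(3)}_{lj}=0$ and $X^{(1)}_{lj}=X^{(2)}_{lj}=\operatorname{diag}(t_{l1},\dots,t_{ls})$ for all $j$. Up to a permutation, $U_{lj}^{\mathrm T}U_{lj}$ is then the direct sum of the matrices
$$C(t)=\begin{bmatrix}1&t&0\\t&1+t^2&t\\0&t&1+t^2\end{bmatrix},\qquad t=t_{l1},\dots,t_{ls}.$$
For $t\ne0$, the matrix $C(t)$ is positive definite and irreducible tridiagonal, so it has three distinct positive eigenvalues. A fixed $\sigma>0$ is an eigenvalue for only finitely many $t$, because the coefficient of $t^4$ in $\det(C(t)-\sigma I)$ is $-\sigma$. We can thus choose the $t_{li}$ one after another so that all $3s\nu$ eigenvalues $\sigma$ are different.

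By (16), we then have $\prod_ld_l=\prod_\sigma(\pi-\sigma\pi')$. The equation $\sum_j(\lambda+\mu_j)^{-1}=1/\sigma$ has one solution between each two consecutive poles and one to the right of them all. Each factor therefore has $p$ distinct roots, and different values of $\sigma$ give different roots. This proves the claim.

At this value of the variables, choose $z$ not orthogonal to any eigenvector of any $M_l$. The stacked vector $(z,\dots,z)$ is then cyclic for the symmetric matrix $M_1\oplus\dots\oplus M_\nu$. Cyclicity is the nonvanishing of a Krylov determinant, which is a polynomial in the variables. It therefore holds, with this fixed $z$, on a dense open subset $\mathcal O'$ of $\mathcal O$. On $\mathcal O'$, all $\nu n'$ eigenvalues are distinct, and $v^{\mathrm T}z\ne0$ for every eigenvector $v$ of every $M_l$.

Let $M_lv=\theta v$ with $\|v\|=1$. The residue of $f_{H_l}$ at $-\theta$ is $(v^{\mathrm T}z)U_lv$. If $U_lv$ were zero, then $\Lambda_0v=\theta v$, so $\theta=\mu_j$ for some $j$, contradicting (17). Hence on $\mathcal O'$ no residue vanishes, and the least common denominator of $f_{H_l}$ is $d_l$. Since $Y_{H_l}=0$, it also follows that $\sum_le_{H_l}=\sum_l\|f_{H_l}\|^2$ has a double pole at every root of $\prod_ld_l$. Its monic denominator in lowest terms is therefore $\prod_ld_l^2$.

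*Counting multiplications.* Consider an algorithm as in (a) that uses at most $\ell$ multiplications and divisions on every input. By (17), a fixed linear combination of its outputs agrees on $\mathcal O'$ with the polynomial
$$\Psi=\sum_{l,j}\gamma_j^{-1}d_l(-\mu_j)=\sum_{l,j}\Delta_{lj}^2.$$

Every ball in $\mathcal O'$ contains a smaller ball on which the algorithm follows a single branch. Indeed, at each comparison the tested function is continuous on the current ball, so it either vanishes identically or has a constant nonzero sign on a smaller ball. By Lemma 2, the points where $\partial_{123}\Psi$ has rank at most $9\ell$ are thus dense in $\mathcal O$. Consequently, $\partial_{123}\Psi(0)$ is a limit of tensors of rank at most $9\ell$.

On the other hand, (15) gives
$$\Psi=\nu p+2\sum_{l,j}\operatorname{tr}\big(X^{(1)}_{lj}X^{(2)}_{lj}X^{(3)}_{lj}\big)+\text{terms of degree at least six}. \tag{18}$$
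So $\partial_{123}\Psi(0)$ is twice the direct sum of $\nu p$ copies of the $s\times s$ matrix multiplication tensor. The asymptotic sum inequality yields
$$9\ell\ge\nu ps^\omega\ge\nu\,\frac n6\Big(\frac h4\Big)^{\omega-1}\ge\frac{\nu nh^{\omega-1}}{96},$$
which proves (a).

For (b), note that the numerator and denominator of $\sum_le_{H_l}$ have degree at most $2\nu n$. We append rational interpolation to the algorithm, at a cost of $O(\nu n\log^2(\nu n))$. On $\mathcal O'$, the extended algorithm outputs the coefficients of $\prod_ld_l^2$. A fixed linear combination of them is
$$\sum_j\gamma_j^{-2\nu}\prod_ld_l(-\mu_j)^2=\sum_j\prod_l\Delta_{lj}^4.$$
The cubic part of this polynomial is twice that of (18), so the same argument applies to the extended algorithm. □

With $\nu=1$, Propositions 1 and 2 determine the complexity of a hold-out path, for $6\le h\le n$ and $m\ge h+4n$, up to a factor $O(h^\varepsilon+\log^2n)$ for every $\varepsilon>0$. Part (b) shows that the cost is not caused by the output format: once $h$ exceeds a sufficiently large multiple of $\log^2n$, even $4n+1$ values of the scalar error require $\Omega(nh^{\omega-1})$ operations.

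The bound also limits what the folds of a CV can share. Suppose that there are $N$ folds of size $h$, with $6\le h\le n$ and $m=Nh\ge10n$, and that $B$ lies within $\lceil4n/h\rceil$ of them. Proposition 2 applies to the other $\nu\ge N/2$ folds. Computing all $N$ paths from (3) then requires $\Omega(mnh^{\omega-2})$ operations, while Proposition 1 uses $O(mn(h^{\omega-2+\varepsilon}+\log^2n))$.

## 5 Conclusion

The matrices stored in training sparse RLS determine the hold-out predictions for all regularization parameters at a cost of $O(hn(r^{\omega-2+\varepsilon}+\log^2n))$ operations, where $r=\min(h,n)$. This holds for every hold-out set, including sets that contain basis vectors. For the squared CV error, the number of candidate parameters consequently enters the cost as an additive term. For $6\le h\le n$ and $m\ge h+4n$, no algebraic algorithm working from the same matrices achieves a smaller exponent.

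The results count exact arithmetic operations, and we make no claim about the floating-point stability of the polynomial computations. The lower bound does not cover arbitrary additional preprocessing. Nor do we claim optimality for $h>n$, where the two products involving $\Phi_H$ can use fast rectangular multiplication.
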